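\documentclass{amsart}
\usepackage{amssymb,amsmath,bbm}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\Lob{\mathcal{L}}
\def\diff{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[Trunk reservation at critical load]{The blocking exponent of trunk reservation\\ between two critically loaded data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two data centers with exponential service times and Poisson arrivals of rates $\nu\lambda_1$ and $\nu\lambda_2$. A request blocked at the first one is served by the second one if more than $a$ servers are idle there. This policy has been analyzed in overload. We ask what it achieves when $\nu\to\infty$ and both data centers are dimensioned by the square-root rule. We prove that, uniformly in $a$, a request of the first data center is lost with a probability of order $\nu^{-1/2}\min\{1,(a+1)/\sqrt\nu\}^{\gamma}$, where $\gamma=\frac2\pi\arctan\sqrt{\lambda_2/\lambda_1}$. The decay exponent thus varies continuously with the ratio of the arrival rates. For $a=o(\sqrt\nu)$ we give asymptotic equivalents of both blocking probabilities, with an explicit dependence on $a$. Their constants are computed in closed form when the service rates are equal and the capacities match the loads up to $o(\sqrt\nu)$. For two identical data centers with $C$ servers, load $C$ and $a=0$, the first blocking probability is equivalent to $2^{3/4}e^{G/\pi}\Gamma(1/4)^{-1}C^{-3/4}$, where $G$ is Catalan's constant.
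\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A data center (DC) at the edge of a network has limited capacity, and it can reduce its losses by passing blocked requests to a neighbor. Fricker, Guillemin, Robert and Thompson \cite{FGRT} studied two DCs which do so with given probabilities. Guillemin and Thompson \cite{GT} considered one-way forwarding with \emph{trunk reservation}: the second DC takes a forwarded request only if it has more than $a$ idle servers. When rates and capacities are multiplied by a large factor $\nu$, the numbers of idle servers behave as a random walk in the quarter plane. Its stationary law is computed in \cite{GT} by the method of Fayolle and Iasnogorodski \cite{FI}, up to a linear system of size $a$. See Dimitriou \cite{Dim} for more general ergodic walks with thresholds.

This walk is ergodic only when the system is overloaded. The total loss rate is then, at first order, the excess of demand over capacity, and the threshold only decides who bears it. The asymptotic independence proved by Gurvich and Perry \cite{GP} for overflow networks also concerns an overloaded first station. In practice a DC is rather dimensioned so that its capacity is within $O(\sqrt\nu)$ of its load. In isolation it then loses a fraction of order $\nu^{-1/2}$ of its requests \cite{Jag}. Trunk reservation in this regime has been studied for a single link fed by Poisson streams, notably by Reiman \cite{Rei}.

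We ask the following question: \emph{if both DCs are dimensioned in this way, how small does forwarding make the loss probability $B_1$ of the first one?} Take $a=0$. If the two DCs were independent, $B_1$ would be of order $\nu^{-1}$. If a fixed fraction of each burst of forwarded requests were refused, it would remain of order $\nu^{-1/2}$. We show that the answer lies strictly in between:
\[
B_1\sim \kappa_1\,H(a)\,\nu^{-\frac12-\frac1\pi\arctan\sqrt{\lambda_2/\lambda_1}}
\qquad\text{whenever } a=o(\sqrt\nu).
\]
Here $\nu\lambda_1$ and $\nu\lambda_2$ are the arrival rates, $\kappa_1>0$ does not depend on $a$, and $H(a)$ is a sum of squares of orthonormal polynomials for an explicit weight. We also obtain an equivalent of the loss probability at the second DC for these thresholds, and the order of $B_1$ for all thresholds (Theorem~\ref{main}). In general the constants are expectations for a reflected Ornstein--Uhlenbeck process. For equal service rates and exactly critical loads we find them in closed form (Theorem~\ref{closed}).

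The exponent has a known geometric origin. Varadhan and Williams \cite{VW} introduced the harmonic functions which govern the visits of a reflected Brownian motion to the corner of a wedge, and Williams \cite{Wil} found the corresponding singularity of the invariant measure. For walks with zero drift, these functions give moments and tail exponents of passage times; see Aspandiiarov, Iasnogorodski and Menshikov \cite{AIM} and da Costa, Menshikov and Wade \cite{CMW}. The same arctangent was found by Ben-Naim and Krapivsky \cite{BK} as the persistence exponent for the order of two Brownian maxima.

We borrow these harmonic functions, but the results just quoted do not give $B_1$. It is the stationary probability of $a+1$ states of a chain with state-dependent rates. These states collapse to the singular corner of the diffusion limit, so weak convergence does not determine the order of their probability. We need a local estimate at the scale of one server, uniform in the threshold. To our knowledge, neither the order of $B_1$ nor the constants have been obtained before.

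Section~\ref{model} describes the model and gives elementary bounds. In Section~\ref{corner}, we prove the local estimate and use it to pass to the diffusion limit. In Section~\ref{bvp}, we solve three boundary value problems and deduce the two theorems. Section~\ref{numeric} gives numerical values.

\section{Model description}\label{model}

\subsection{Notation}

For $i=1,2$, DC $i$ has $C_i$ exponential servers of rate $\mu_i$ and receives a Poisson stream of rate $\nu\lambda_i$. A request which finds DC 1 full takes a server of DC 2 if more than $a\in\N=\{0,1,\dots\}$ servers are idle there, and is lost otherwise. A request of DC 2 is lost when that DC is full. This is the Markov chain of \cite{GT}. Let $m=(m_1,m_2)$ be the numbers of idle servers in the stationary regime. The blocking probabilities are
\[
B_1=\P(m_1=0,\ m_2\le a),\qquad B_2=\P(m_2=0).
\]

Throughout the paper $\lambda_i>0$, $\mu_i>0$ and $b_i\in\R$ are fixed, $\nu\to\infty$ along an arbitrary sequence, and
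\begin{equation}\label{critical}
\mu_iC_i=\nu\lambda_i+b_i\sqrt\nu+o(\sqrt\nu),\qquad i=1,2.
\end{equation}
The threshold $a$ may depend on $\nu$. We set $\lambda=\lambda_1+\lambda_2$ and
\[
\omega=\arctan\sqrt{\lambda_2/\lambda_1},\qquad \gamma=\frac{2\omega}{\pi},\qquad \alpha=1-\gamma,\qquad \eps=\nu^{-(1+\gamma)/2}.
\]
For $x\in\R_+^2$ let $|x|=x_1+x_2$. Let $\Sigma_j=\{n\in\N^2: n_1=j\text{ or }n_2=0\}$, so that $\Sigma_0$ is the boundary of $\N^2$. Estimates written with $\lesssim$, $\asymp$ or $O(\cdot)$ hold for large $\nu$. Unless otherwise stated, their constants depend neither on $\nu$ nor on $a$, nor on the running variables.

\subsection{Rescaled system}

Put $\delta_if(n)=f(n+e_i)-f(n)$ and
\[
\Omega f(n)=\sum_{i=1}^2\lambda_i\bigl(\delta_if(n)-\ind{n_i>0}\delta_if(n-e_i)\bigr)-\lambda_1\ind{n_1=0,\,n_2>a}\delta_2f(n-e_2).
\]
This is the generator of the limiting walk of \cite{GT} in the case of zero drift. The generator of the idle server process is $\nu(\Omega-d_1\delta_1-d_2\delta_2)$, where
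\[
d_i(n)=\lambda_i-\frac{\mu_i(C_i-n_i)}{\nu}=\frac{\mu_in_i-(b_i+o(1))\sqrt\nu}{\nu}.
\]
The state space being finite, every function $f$ on $\N^2$ satisfies
\begin{equation}\label{balance}
\E\,\Omega f(m)=\E\sum_{i=1}^2 d_i(m)\,\delta_if(m).
\end{equation}
Under $\Omega$, the sum $|n|$ increases by one at rate $\lambda$ and decreases by one at rate $\lambda-\ell(n)$, where
\[
\ell(n)=\lambda_1\ind{n_1=0,\,n_2\le a}+\lambda_2\ind{n_2=0}.
\]
The choice $f(n)=|n|$ therefore gives the conservation law
\begin{equation}\label{conservation}
\lambda_1B_1+\lambda_2B_2=\E\bigl(d_1(m)+d_2(m)\bigr).
\end{equation}

\begin{lemma}\label{moments}
We have $\E|m|^2\lesssim\nu$ and $\P(m\in\Sigma_j)\lesssim\nu^{-1/2}$ for all $j$. Moreover, if
\begin{equation}\label{gradient}
|\delta_if(n)|\lesssim(1+|n|)^{-\gamma},\qquad i=1,2,
\end{equation}
then $\eps^{-1}\sum_i d_i(m)\delta_if(m)$ is bounded in $L^r$ for some $r>1$.
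\end{lemma}

\begin{proof}
Since $\Omega n_i^2\le2\lambda_i$, Equation~\eqref{balance} gives $\E[d_i(m)(2m_i+1)]\le2\lambda_i$. Hence $\E m_i^2\lesssim\nu+\sqrt\nu\,\E m_i$, which proves the first bound and shows that $\E|d_i(m)|\lesssim\nu^{-1/2}$. Then $\P(m_2=0)\lesssim\nu^{-1/2}$ by \eqref{conservation}. The bound on $\P(m_1=j)$ follows from \eqref{balance} and $\Omega(n_1-j)^+=\lambda_1\ind{n_1=j}$.

The last variable is at most, in absolute value, a constant times
\[
\bigl(|m|/\sqrt\nu\bigr)^{\alpha}+\bigl((1+m_1)/\sqrt\nu\bigr)^{-\gamma}.
\]
By the first two bounds, this is bounded in $L^r$ for $1<r<\min(2,1/\gamma)$.
\end{proof}

\begin{lemma}\label{lines}
For integers $1\le R\le\sqrt\nu$ and $j\ge0$,
\[
\P(|m|\le R)\lesssim\P(R<|m|\le2R),\qquad
\P(m\in\Sigma_j,\ |m|\le R)\lesssim\frac{\P(|m|\le4R)}{R}.
\]
\end{lemma}

\begin{proof}
Let $t_k=\P(|m|=k)$. For $k\le4\sqrt\nu$, Equation~\eqref{balance} with $f=\ind{|n|>k}$ reads
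\[
\E\bigl[\ell(m);\,|m|=k+1\bigr]=\lambda(t_{k+1}-t_k)+O(t_k/\sqrt\nu).
\]
The left side is nonnegative, so $t_k\lesssim t_l$ for $k\le l\le4\sqrt\nu$. This proves the first inequality. Summing over $k$ and using $\ell(0)=\lambda$, we also get
\begin{equation}\label{ellbound}
\E\bigl[\ell(m);\,|m|\le3R\bigr]\lesssim t_{3R}+\nu^{-1/2}\,\P(|m|\le3R)\lesssim R^{-1}\,\P(|m|\le4R).
\end{equation}
This settles the part $\{n_2=0\}$ of $\Sigma_j$.

Now let $h\ge0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We have $\Omega\,h(|n|/R)=O(R^{-2}+\ell(n)/R)$. Thus $f(n)=(n_1-j)^+h(|n|/R)$ satisfies
\[
\Omega f(n)=\lambda_1\ind{n_1=j}h(|n|/R)+O\bigl(R^{-1}+\ell(n)\bigr)\ind{|n|\le3R},
\]
while $d_i\,\delta_if=O(R^{-1})\ind{|n|\le3R}$. We conclude by \eqref{balance} and \eqref{ellbound}.
\end{proof}

\section{Analysis of the system near saturation}\label{corner}

\subsection{Harmonic functions}

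For a function $f$ on $\R_+^2$, let $\mathcal Af=\lambda_1\partial_1^2f+\lambda_2\partial_2^2f$ and
\[
\mathcal Bf(n)=\lambda_1\ind{n_1=0}\bigl(\partial_1f(n)-\ind{n_2>a}\partial_2f(n)\bigr)+\lambda_2\ind{n_2=0}\partial_2f(n).
\]
Taylor's formula gives
\begin{align}
\Omega f(n)&=\mathcal Bf(n)+O(\operatorname{osc}\nabla f), && n\in\N^2,\label{T1}\\
\Omega f(n)&=\mathcal Af(n)+O(\sup\|D^3f\|), && n\notin\Sigma_0.\label{T2}
\end{align}
The oscillation and the supremum are taken over the points of $\R_+^2$ within distance $1$ of $n$, where $f$ is assumed to be $C^1$ and $C^3$ respectively. If $D^kf=O(|x|^{\alpha-k})$ for $k=2,3$, and if we use \eqref{T1} on $\Sigma_0$ and \eqref{T2} elsewhere, the remainder for $|n|\ge2$ is of the order of
\[
\mathcal E(n)=|n|^{-2-\gamma}+|n|^{-1-\gamma}\ind{n\in\Sigma_0}.
\]

Let $\zeta(x)=x_1/\sqrt{\lambda_1}+ix_2/\sqrt{\lambda_2}$. If $F$ is analytic and $f=\Re F(\zeta)$, then $\mathcal Af=0$ and
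\begin{equation}\label{partials}
\partial_1f=\frac{\Re F'(\zeta)}{\sqrt{\lambda_1}},\qquad
\partial_2f=-\frac{\Im F'(\zeta)}{\sqrt{\lambda_2}},\qquad
\partial_1f-\partial_2f=\frac{\Im\bigl(e^{i\omega}F'(\zeta)\bigr)}{\sqrt{\lambda_1}\,\sin\omega}.
\end{equation}
With principal powers, define for $\eta\ge0$
\[
\Phi_\eta=\alpha^{-1}\Re(\zeta+\eta)^\alpha,\qquad w_\eta(y)=\Im(y-i\eta)^{-\gamma}.
\]
Since $\omega=\pi\gamma/2$, we obtain
\begin{equation}\label{Phibc}
\partial_2\Phi_\eta(x_1,0)=0,\qquad
(\partial_1-\partial_2)\Phi_\eta(0,x_2)=\frac{w_\eta(x_2/\sqrt{\lambda_2})}{\sqrt{\lambda_1}\,\sin\omega}\ge0.
\end{equation}
The function $\Phi=\Phi_0$ is that of \cite{VW}. It is homogeneous of degree $\alpha$ and $\Phi(x)\asymp|x|^\alpha$. Both expressions in \eqref{Phibc} vanish for $\eta=0$, away from the origin.

\subsection{A local estimate}

\begin{proposition}\label{local}
For all $a\ge0$, $j\ge0$ and $R\ge a+1$,
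\begin{gather*}
\P(|m|\le R)\lesssim\eps R^{1+\gamma},\qquad
\P(m\in\Sigma_j,\ |m|\le R)\lesssim\eps R^{\gamma},\\
\E\bigl[\mathcal E(m);\,|m|\ge R\bigr]\lesssim\eps/R.
\end{gather*}
In particular, $B_1\lesssim\eps(a+1)^\gamma$.
\end{proposition}

\begin{proof}
Let $R_0=J(a+1)$, where the integer $J$ will be chosen at the end. Until then, the constants do not depend on $J$. Define the finite number
\[
U=\eps+\sup_{R\ge R_0}R^{-1-\gamma}\,\P(|m|\le R).
\]
The supremum may be restricted to integers. For $R\ge R_0$ we have
\[
\P(m\in\Sigma_j,\ |m|\le R)\lesssim UR^\gamma,
\]
by Lemma~\ref{lines} if $R\le\sqrt\nu$ and by Lemma~\ref{moments} otherwise. A summation over dyadic shells then gives, for any fixed $c\in(0,1]$,
\begin{equation}\label{dyadic}
\E\bigl[\mathcal E(m);\,|m|\ge cR\bigr]\lesssim U/R,\qquad R\ge R_0.
\end{equation}

Fix a smooth convex function $\Psi$ on $\R_+$ which vanishes near $0$, is affine near infinity, and satisfies $\Psi''(\Phi(x))\ge1$ for $1\le|x|\le2$. For an integer $R\in[R_0,\sqrt\nu]$, let $f=R^\alpha\Psi(\Phi/R^\alpha)$. There is a fixed $c\in(0,1]$ such that $f=0$ for $|x|\le2cR$. We have $D^kf=O(|x|^{\alpha-k})$ for $k=1,2,3$, and
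\[
\mathcal Af=R^{-\alpha}\,\Psi''(\Phi/R^\alpha)\,|\zeta|^{-2\gamma}\gtrsim R^{-1-\gamma}\ind{R<|x|\le2R}.
\]
If $J\ge2/c$, then $f$ vanishes near the segment $\{0\}\times[0,a]$, so $\mathcal Bf=0$ by \eqref{Phibc}. Equations~\eqref{T1} and \eqref{T2} yield constants $c',c''>0$ such that
\[
\Omega f(n)\ge c'R^{-1-\gamma}\ind{R<|n|\le2R}-c''\mathcal E(n)\ind{|n|\ge cR}.
\]
(On $\Sigma_0$ the first term is absorbed by the second.) On the other hand, $f$ satisfies \eqref{gradient}, so $\E\,\Omega f(m)\lesssim\eps$. Together with Lemma~\ref{lines} and \eqref{dyadic}, this gives
\[
R^{-1-\gamma}\,\P(|m|\le R)\lesssim\eps+U/J.
\]
For $R>\sqrt\nu$ the left side is at most $\eps$. Hence $U\lesssim\eps+U/J$, and a large fixed $J$ gives $U\lesssim\eps$.

The three bounds follow for $R\ge R_0$. They extend to $R\ge R_0/J$ by monotonicity of the two probabilities and by \eqref{dyadic} with $c=1/J$.
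\end{proof}

\subsection{The limiting diffusion}

Consider the process in $\R_+^2$ defined by
\begin{equation}\label{sde}
\begin{aligned}
\diff Z_1&=\sqrt{2\lambda_1}\diff W_1+(b_1-\mu_1Z_1)\diff t+\diff L_1,\\
\diff Z_2&=\sqrt{2\lambda_2}\diff W_2+(b_2-\mu_2Z_2)\diff t-\diff L_1+\diff L_2.
\end{aligned}
\end{equation}
Here $W$ is a standard planar Brownian motion, and $L_i$ is continuous, nondecreasing, null at $0$, and increases only when $Z_i=0$. These are two one-dimensional Skorokhod problems with Lipschitz drift, solved one after the other. The solution is thus unique, and it is a continuous function of the initial point and of the driving paths, for uniform convergence on compact sets.

\begin{lemma}\label{limit}
Equation~\eqref{sde} has a unique invariant law. Let $Z$ have this law. Then $\E|Z|^2$ and $\E|Z|^{-2\gamma}$ are finite. If $a=o(\sqrt\nu)$, then $m/\sqrt\nu$ converges in distribution to $Z$.
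\end{lemma}

\begin{proof}
Take two solutions driven by the same $W$. Their first coordinates are ordered, and they have merged by the time the larger one hits $0$. From then on the distance between the second coordinates decreases at least as $e^{-\mu_2t}$. There is therefore at most one invariant law.

Let $a=o(\sqrt\nu)$ and let $(m(t))$ be the stationary chain. The semimartingale decomposition of $m(t)/\sqrt\nu$ has the form \eqref{sde}, with $b_i+o(1)$ in place of $b_i$, with
\[
L_i(t)=\sqrt\nu\,\lambda_i\int_0^t\ind{m_i(s)=0}\diff s,
\]
and with two further differences. First, the second line contains the additional term $\sqrt\nu\,\lambda_1\int_0^t\ind{m_1(s)=0,\,m_2(s)\le a}\diff s$. It is nondecreasing, and its mean $t\lambda_1\sqrt\nu B_1$ tends to $0$ by Proposition~\ref{local}. Second, the Brownian terms are replaced by two orthogonal martingales with jumps of size $\nu^{-1/2}$. By Lemma~\ref{moments}, their predictable brackets converge in $L^1$ to $2\lambda_it$.

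The laws of $m/\sqrt\nu$ are tight. By the martingale central limit theorem and the continuous mapping theorem, each limit point is invariant for \eqref{sde}. This proves existence and convergence. Lemma~\ref{moments} gives $\E|Z|^2<\infty$. Proposition~\ref{local} gives $\P(|Z|<r)\lesssim r^{1+\gamma}$, and $2\gamma<1+\gamma$.
\end{proof}

The following constant links the scale $\sqrt\nu$ to the scale of one server:
\begin{equation}\label{kappa0}
\kappa_0=\E\sum_{i=1}^2(\mu_iZ_i-b_i)\,\partial_i\Phi(Z).
\end{equation}

\begin{proposition}\label{flux}
We have $0<\kappa_0<\infty$. Let $a=o(\sqrt\nu)$, and let $f_\nu$ be functions which satisfy \eqref{gradient} and such that $\nu^{\gamma/2}\delta_if_\nu(n)\to\partial_i\Phi(x)$ whenever $n/\sqrt\nu\to x\ne0$. Then
\[
\eps^{-1}\,\E\,\Omega f_\nu(m)\longrightarrow\kappa_0.
\]
\end{proposition}

\begin{proof}
Finiteness and convergence follow from \eqref{balance}, Lemma~\ref{limit} and the uniform integrability given by Lemma~\ref{moments}. It remains to prove that $\kappa_0>0$.

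Let $(Z(t))$ be stationary and $Y_i(t)=\sqrt{2\lambda_i}W_i(t)+\int_0^t(b_i-\mu_iZ_i)\diff s$. For $\eta>0$, It\^o's formula and \eqref{Phibc} give
\begin{equation}\label{tanaka}
\Phi_\eta(Z(t))-\Phi_\eta(Z(0))-\int_0^t\nabla\Phi_\eta(Z)\cdot\diff Y\ge0.
\end{equation}
Since $\nabla\Phi_\eta=O(|x|^{-\gamma})$ uniformly in $\eta$, the moment bounds of Lemma~\ref{limit} allow us to let $\eta\to0$ in $L^1$. Thus \eqref{tanaka} holds for $\eta=0$, and its left side then has mean $\kappa_0t$. Hence $\kappa_0\ge0$.

Suppose that $\kappa_0=0$, so that $\diff\Phi(Z)=\nabla\Phi(Z)\cdot\diff Y$. Fix $R,T>0$ and let $\tau=\inf\{t:|Z(t)|\ge R\}$. The drift of $Y$ is bounded before $\tau$. By Girsanov's theorem, there is an equivalent probability $\mathbb Q$ under which $Z(0)$ keeps its law and $Y$ coincides up to $\tau\wedge T$ with a driftless Brownian motion. Under $\mathbb Q$, the process $\Phi(Z(t\wedge\tau))$ is a nonnegative local martingale on $[0,T]$, so
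\[
R^\alpha\,\mathbb Q(\tau\le T)\lesssim\E\,\Phi(Z(0)).
\]
As $Z_1\ge Y_1$, the probability $\mathbb Q(\tau\le T)$ is at least the probability that $\sqrt{2\lambda_1}$ times a standard Brownian motion reaches $R$ before $T$. Letting $T\to\infty$ and then $R\to\infty$ gives a contradiction.
\end{proof}

\section{Boundary value problems}\label{bvp}

We begin with two tools. Let $u$ be a real, odd, $2\pi$-periodic and H\"older continuous function. By the Schwarz formula and Privalov's theorem,
\[
Su(y)=\frac2\pi\int_0^\pi\frac{y\sin\theta\;u(\theta)}{1-2y\cos\theta+y^2}\diff\theta
=\sum_{k\ge1}y^k\,\frac2\pi\int_0^\pi u(\theta)\sin k\theta\diff\theta
\]
is analytic in the unit disk and extends to a H\"older continuous function on its closure. It is the only such function which vanishes at $0$ and has imaginary part $u(\theta)$ at $e^{i\theta}$. Moreover,
\begin{equation}\label{Sone}
Su(1)=\frac1\pi\int_0^\pi u(\theta)\cot(\theta/2)\diff\theta.
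\end{equation}

\begin{lemma}\label{tauber}
Let $\sigma$ be a positive measure on $\R_+$ with Laplace transform $\tilde\sigma$, and let $D\ge0$. Assume that $s^\gamma\tilde\sigma(s)\to D$ as $s\to0$ (respectively, that $\sigma$ is finite and $s^\gamma\tilde\sigma(s)\to D$ as $s\to\infty$). Then
\[
\int w_\eta\diff\sigma\longrightarrow\frac{\pi D}{2\Gamma(\gamma)}
\]
as $\eta\to\infty$ (respectively, as $\eta\to0$).
\end{lemma}

\begin{proof}
By Karamata's Tauberian theorem \cite[Section 1.7]{BGT}, $y^{-\gamma}\sigma([0,y])$ tends to $D/\Gamma(1+\gamma)$ as $y\to\infty$ (respectively, as $y\to0$). We have
\[
\int w_\eta\diff\sigma=-\int_0^\infty w_1'(y)\,\eta^{-\gamma}\sigma([0,\eta y])\diff y,
\]
and the integrand is $O((1+y)^{-2})$. By dominated convergence, the limit is $D/\Gamma(\gamma)$ times
\[
\int_0^\infty w_1(y)y^{\gamma-1}\diff y=\int_0^\infty\Im(1-it)^{-\gamma}\,\frac{\diff t}{t}=\frac\pi2.
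\]
The last equality is Dirichlet's integral, because $(1-it)^{-\gamma}$ is the characteristic function of a positive random variable.
\end{proof}

We shall also use the Lobachevsky function $\Lob(x)=-\int_0^x\log(2\sin t)\diff t$. It satisfies $\frac12\Lob(2x)=\Lob(x)-\Lob(\frac\pi2-x)$.

\subsection{Fixed threshold}

For $0<\theta<2\pi$ and $|y|<1$, define
\[
\psi(\theta)=\arcsin\bigl(\sin\omega\cos(\theta/2)\bigr),\qquad
\phi(y)=\exp\left(\frac2\pi\int_0^\pi\frac{y\sin\theta\;\psi(\theta)}{1-2y\cos\theta+y^2}\diff\theta\right).
\]
Let $\varpi$ be the measure on $[-1,1]$ given, in the variable $t=\cos\theta$ with $0<\theta<\pi$, by
\[
\diff\varpi=\frac{\sin\omega}{\pi}\,\frac{\cos^2(\theta/2)}{\sin(\theta/2)\,|\phi(e^{i\theta})|}\diff\theta.
\]

\begin{lemma}\label{phi}
The function $(1-y)^\gamma\phi(y)$ is H\"older continuous and has no zero on the closed disk. Its value at $1$ is
\[
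V=(\sin\omega)^{-\gamma}e^{-\Lob(2\omega)/\pi}.
\]
We have $\arg\phi(e^{i\theta})=\psi(\theta)$, and $\varpi$ is a probability measure.
\end{lemma}

\begin{proof}
The function $\psi_0(\theta)=\psi(\theta)-\gamma(\pi-\theta)/2$ vanishes at $0$ and $2\pi$, and its periodic extension is odd and Lipschitz. Since $(\pi-\theta)/2=\sum_k k^{-1}\sin k\theta$, we have $\phi(y)=(1-y)^{-\gamma}\exp S\psi_0(y)$. This gives the regularity and the argument of $\phi$.

Next, $\sin^2(\theta/2)=\sin(\omega-\psi)\sin(\omega+\psi)/\sin^2\omega$. An integration by parts in \eqref{Sone} gives
\begin{align*}
S\psi_0(1)&=-\frac2\pi\int_0^\pi\bigl(\psi'(\theta)+\tfrac\gamma2\bigr)\log\sin(\theta/2)\diff\theta\\
&=\gamma\log2+\frac1\pi\int_0^\omega\log\frac{\sin(\omega-\psi)\sin(\omega+\psi)}{\sin^2\omega}\diff\psi=\log V.
\end{align*}
Finally, $1-1/\phi$ equals $0$ at $0$ and $1$ at $1$. Its imaginary part on the circle is $\sin\omega\cos(\theta/2)/|\phi(e^{i\theta})|$. Equation~\eqref{Sone} then says that $\varpi$ has mass one.
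\end{proof}

Let $q_0=1,q_1,q_2,\dots$ be the orthonormal polynomials of $\varpi$, and set
\begin{equation}\label{defH}
H(a)=\sum_{k=0}^aq_k(1)^2,\qquad
\kappa_1=\frac{2\,\Gamma(\gamma)\sin\omega}{\pi\sqrt{\lambda_1}\,\lambda_2^{\gamma/2}\,V}\;\kappa_0.
\end{equation}
Note that $H(0)=1$ and that the function $H$ depends only on $\lambda_2/\lambda_1$.

\begin{proposition}\label{fixed}
If $a$ is fixed, then $B_1/\eps\to\kappa_1H(a)$.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $a$. By Proposition~\ref{local}, every sequence of values of $\nu$ has a subsequence along which $\P(m=n)/\eps$ converges for all $n$, say to $p(n)$. The measure $p$ satisfies the bounds of that proposition with $\eps$ replaced by $1$. By \eqref{balance}, it is invariant for $\Omega$. For $|x|<1$ and $|y|<1$, let
\[
P_1(x)=\sum_{k\ge0}p(k,0)x^k,\quad P^-(y)=\sum_{k\le a}p(0,k)y^k,\quad P^+(y)=\sum_{k>a}p(0,k)y^k.
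\]
It suffices to prove that $P^-(1)=\kappa_1H(a)$.

\smallskip
\emph{Step 1: normalization.} Fix $\eta>0$. As $w_\eta(y)=O(\eta y^{-1-\gamma})$, we have $\Omega\Phi_\eta(n)=O(\mathcal E(n))$ for large $|n|$, with a constant depending on $\eta$. Proposition~\ref{flux} and the third bound of Proposition~\ref{local} give
\[
\sum_np(n)\,\Omega\Phi_\eta(n)=\kappa_0.
\]
Now let $\eta\to\infty$. Since $D^k\Phi_\eta=O((\eta+|x|)^{\alpha-k})$, the remainders of \eqref{T1} on $\Sigma_0$ and of \eqref{T2} elsewhere contribute $O(1/\eta)$ to this sum. Removing the indicator $\ind{n_2>a}$ from $\mathcal B$ changes it by $O(\eta^{-\gamma})$. By \eqref{Phibc},
\begin{equation}\label{normal}
\kappa_0=\frac{\sqrt{\lambda_1}}{\sin\omega}\,\lim_{\eta\to\infty}\sum_{k\ge0}p(0,k)\,w_\eta\bigl(k/\sqrt{\lambda_2}\bigr).
\end{equation}

\smallskip
\emph{Step 2: the boundary condition.} The measure $p$ has polynomial growth, so $\sum_np(n)\,\Omega(x^{n_1}y^{n_2})=0$ for $0<|x|,|y|<1$. This is the functional equation of \cite{GT}. At a zero of the kernel $\lambda_1(1-x)^2/x+\lambda_2(1-y)^2/y$, it reduces to
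\begin{equation}\label{kernel}
\frac{y-x}{1-y}\,P^+(y)+\frac{y(1-x)}{1-y}\,P^-(y)=-\frac{\lambda_2}{\lambda_1}\,xP_1(x).
\end{equation}
For $y=e^{i\theta}\ne1$, the kernel has a simple root $x\in(0,1)$, given by
\[
1-x=2\sqrt x\,\tan\omega\,\sin(\theta/2).
\]
This root is analytic in $y$ near $e^{i\theta}$ and differs from $y$. So \eqref{kernel} extends $P^+$ continuously to the unit circle without the point $1$. There we have
\begin{gather*}
\frac{y(1-x)}{1-y}=i\sqrt x\,\tan\omega\;e^{i\theta/2},\\
\frac{y-x}{1-y}=-\frac{1+x}{2}+i\sqrt x\,\tan\omega\cos(\theta/2)=-\frac{\sqrt x}{\cos\omega}\,e^{-i\psi(\theta)}.
\end{gather*}
The right side of \eqref{kernel} is real. Taking imaginary parts, we find that $g=P^+/\phi$ satisfies
\begin{equation}\label{RH}
\Im g(e^{i\theta})=u(\theta):=\frac{\sin\omega\,\cos(\theta/2)}{|\phi(e^{i\theta})|}\,Q(\cos\theta),
\end{equation}
where
\[
Q(\cos\theta)=\sum_{k=0}^ap(0,k)\,\frac{\cos((k+\frac12)\theta)}{\cos(\theta/2)}.
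\]
Here $Q$ is a polynomial of degree at most $a$, and $Q(1)=P^-(1)$. The function $u$ is odd and H\"older continuous on the whole circle, since $1/|\phi|$ vanishes at $1$.

\smallskip
\emph{Step 3: we have $g=Su$.} The bound $\sum_{k\le R}p(0,k)\lesssim R^\gamma$ gives $|P^+(y)|\lesssim(1-|y|)^{-\gamma}$, and hence
\[
|g(y)-Su(y)|\lesssim\left(\frac{|1-y|}{1-|y|}\right)^\gamma.
\]
In the variable $z=i(1+y)/(1-y)$, the function $g-Su$ is analytic in the upper half-plane, and continuous and real on $\R$. By reflection it extends to an entire function, which is $O\bigl(((1+|z|)/|\Im z|)^\gamma\bigr)$. As $\gamma<1$, the means of its modulus on large circles are bounded. By Cauchy's formula it is constant, and it vanishes at $y=0$.

\smallskip
\emph{Step 4: determination of $Q$.} The coefficients of $y,\dots,y^a$ in $g$ vanish. By Step 3 and \eqref{RH}, this means that
\[
\int Q(t)\,(1-t)\,U_{k-1}(t)\,\varpi(\diff t)=0,\qquad 1\le k\le a,
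\]
where $U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$. Also $g(1)=\int Q\diff\varpi$ by \eqref{Sone}. Consequently $\int Qq\diff\varpi=g(1)q(1)$ for every polynomial $q$ of degree at most $a$. Thus
\[
Q=g(1)\sum_{k\le a}q_k(1)q_k,\qquad P^-(1)=g(1)H(a).
\]
Finally, the measure with mass $p(0,k)$ at $k/\sqrt{\lambda_2}$ has Laplace transform $P^-+g\phi$ evaluated at $e^{-s/\sqrt{\lambda_2}}$. Lemma~\ref{tauber} applies with $D=g(1)V\lambda_2^{\gamma/2}$, and \eqref{normal} becomes $g(1)=\kappa_1$.
\end{proof}

\subsection{Growing threshold}

Set
\[
H_*=\frac{\pi\,e^{-\Lob(2\omega)/\pi}}{2^\gamma(\sin\omega)^{1+\gamma}\,\Gamma(\gamma/2)\,\Gamma(1+\gamma/2)}.
\]

\begin{proposition}\label{growing}
If $a\to\infty$ and $a=o(\sqrt\nu)$, then $B_1\sim\kappa_1H_*\,a^\gamma\eps$.
\end{proposition}

\begin{proof}
We construct a harmonic function $f$ for which $\mathcal Bf$ is a multiple of the indicator of the blocking set. As in \cite{TW}, a Schwarz--Christoffel integral solves this oblique derivative problem. Let $A=a/\sqrt{\lambda_2}$ and $f=\Re F(\zeta)$, where
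\[
F'(z)=\gamma\int_0^\infty\bigl((z+t)^2+A^2\bigr)^{-\frac{1+\gamma}2}\diff t,\qquad
F''(z)=-\gamma\,(z^2+A^2)^{-\frac{1+\gamma}2}.
\]
The singularity of $F''$ at $iA$ is integrable, so $F'$ is continuous on the closed quadrant. For $|z|\ge2A$ we have $F'(z)=z^{-\gamma}(1+O(A^2/|z|^2))$. By scaling, $|F'(z)|\lesssim(A+|z|)^{-\gamma}$. Hence Proposition~\ref{flux} applies to $f$.

On the real axis, $F'$ is real. For $y>A$, the derivative of $e^{i\omega}F'(iy)$ with respect to $y$ is real, and this function vanishes at infinity, so it is real. For $0\le y<A$, the derivative of $F'(iy)$ is imaginary, so $\Re F'(iy)=F'(0)$. By \eqref{partials},
\[
\mathcal Bf(n)=\sqrt{\lambda_1}\,F'(0)\ind{n_1=0,\,n_2\le a},\qquad
F'(0)=\frac{\sqrt\pi\,\Gamma(1+\gamma/2)}{\Gamma((1+\gamma)/2)}\,A^{-\gamma}.
\]

We now bound $\Omega f-\mathcal Bf$. For $|n|>3a$ it is $O(\mathcal E(n))$, so this region contributes $O(\eps/a)$ to the expectation. For $|x|\le4a$ we have
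\[
|F''(\zeta)|\lesssim a^{-\frac{1+\gamma}2}|\zeta-iA|^{-\frac{1+\gamma}2},\qquad
|F'''(\zeta)|\lesssim a^{-\frac{1+\gamma}2}|\zeta-iA|^{-\frac{3+\gamma}2}.
\]
By the first bound, the oscillation of $\nabla f$ on any unit ball of this region is $O(a^{-(1+\gamma)/2})$. We use \eqref{T1} when $n_1\le1$ or $n_2=0$, and \eqref{T2} otherwise. For $|n|\le3a$, this gives
\[
|\Omega f(n)-\mathcal Bf(n)|\lesssim a^{-\frac{1+\gamma}2}\bigl(\ind{n_2=0}+(1+n_1)^{-3/2}\bigr).
\]
By the second bound of Proposition~\ref{local}, summed over $j$ with weights $(1+j)^{-3/2}$, these states contribute $O(\eps a^{-\alpha/2})$.

It follows that $\sqrt{\lambda_1}\,F'(0)B_1\sim\kappa_0\eps$. The definition of $\kappa_1$ and the duplication formula for $\Gamma$ turn this into the stated equivalent.
\end{proof}

\subsection{Blocking probabilities}

Recall that $\kappa_1$ and $H$ are defined by \eqref{kappa0} and \eqref{defH}. Let
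\[
\kappa_2=\lambda_2^{-1}\,\E\sum_{i=1}^2(\mu_iZ_i-b_i).
\]

\begin{theorem}\label{main}
Assume \eqref{critical} and let $\gamma=\frac2\pi\arctan\sqrt{\lambda_2/\lambda_1}$. The constants $\kappa_1$ and $\kappa_2$ are positive and finite, and the following statements hold.
\begin{enumerate}
\item For any thresholds $a=o(\sqrt\nu)$,
\[
B_1\sim\kappa_1H(a)\,\nu^{-(1+\gamma)/2},\qquad B_2\sim\kappa_2\,\nu^{-1/2}.
\]
\item We have $H(0)=1$, and $H(a)\sim H_*a^\gamma$ as $a\to\infty$.
\item For large $\nu$, uniformly in $a\ge0$,
\[
B_1\asymp\frac1{\sqrt\nu}\,\min\left\{1,\frac{a+1}{\sqrt\nu}\right\}^{\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{flux} gives $0<\kappa_1<\infty$. By Proposition~\ref{fixed}, for each $a\ge1$ we can choose $\nu\ge a^3$ such that $B_1/(\kappa_1H(a)\eps)$ is within $1/a$ of $1$. Proposition~\ref{growing}, applied along these pairs $(\nu,a)$, gives (2). Every sequence of thresholds has a subsequence which is constant or tends to infinity. The two propositions and (2) therefore give the equivalent of $B_1$ in (1). In that range $\sqrt\nu B_1\to0$, so \eqref{conservation} and Lemmas~\ref{moments} and \ref{limit} give $\sqrt\nu B_2\to\kappa_2<\infty$.

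For fixed $\nu$, two systems with thresholds $a<a'$ can be coupled so that $m_1=m_1'$ and $m_2\le m_2'$. Indeed, when the two states are equal, the upward rates agree and the downward rate of $m_2$ is at least that of $m_2'$. Hence $B_2$ is nonincreasing in $a$, and by \eqref{conservation} $B_1$ is nondecreasing in $a$. For $a\ge C_2$, DC 2 is an isolated Erlang system, whose blocking probability is of order $\nu^{-1/2}$ under \eqref{critical}; see \cite{Jag}. Thus $\kappa_2>0$.

The upper bound in (3) is contained in Lemma~\ref{moments} and Proposition~\ref{local}. For the lower bound, there is $c>0$ such that $B_1\ge\kappa_1H(a)\eps/2$ for all large $\nu$ and all $a\le c\sqrt\nu$, since otherwise some sequence would contradict (1). By (2), $H(a)\asymp(a+1)^\gamma$. This proves the lower bound for $a\le c\sqrt\nu$, and monotonicity extends it to larger thresholds.
\end{proof}

\subsection{Determination of the constants}

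\begin{theorem}\label{closed}
Assume \eqref{critical} with $b_1=b_2=0$ and $\mu_1=\mu_2=\mu$. Then
\begin{align*}
\kappa_1&=\frac{(\sin\omega)^\gamma}{\cos^2\omega\;\Gamma\bigl(\frac{1-\gamma}2\bigr)}
\left(\frac{2\mu}{\lambda_1+\lambda_2}\right)^{\frac{1+\gamma}2}
\exp\left(\frac{2\Lob(\omega)+\Lob(2\omega)}{\pi}\right),\\
\kappa_2&=\sqrt{\frac{2\mu}{\pi\lambda_2}}\;
\exp\left(\frac2\pi\int_0^{\sqrt{\lambda_1/\lambda_2}}\frac{\arctan t}{t}\diff t\right).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: removal of the drift.} Let $(X,L)$ solve \eqref{sde} without the $\diff t$ terms, with $X(0)=0$. This process has Brownian scaling. Hence $e^{-\mu t}X(e^{2\mu t}/(2\mu))$ is a stationary solution of \eqref{sde}, and $Z$ has the law of $X(1/(2\mu))$. Let $T$ be an independent exponential time of mean $1$. For a function $f\ge0$ which is homogeneous of degree $\beta>0$,
\[
\E f(Z)=\frac{(2\mu)^{-\beta/2}}{\Gamma(1+\beta/2)}\,\E f(X(T)).
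\]
We have $\kappa_0=\mu\alpha\,\E\Phi(Z)$ by Euler's relation, $\kappa_2=\mu\,\E|Z|/\lambda_2$, and $\E|X(T)|=\E L_2(T)$. Therefore
\begin{equation}\label{reduction}
\kappa_0=\frac{(2\mu)^{(1+\gamma)/2}}{\Gamma(\alpha/2)}\,\E\,\Phi(X(T)),\qquad
\kappa_2=\frac1{\lambda_2}\sqrt{\frac{2\mu}\pi}\;\E L_2(T).
\end{equation}

\smallskip
\emph{Step 2: a homogeneous problem.} Define two finite measures on $\R_+$ by
\[
\sigma_i(\cdot)=\frac1{\sqrt{\lambda_i}}\,\E\int_0^\infty e^{-t}\,\ind{X_{3-i}(t)/\sqrt{\lambda_{3-i}}\,\in\,\cdot}\diff L_i(t),\qquad i=1,2.
\]
Let $\rho=\cot\omega=\sqrt{\lambda_1/\lambda_2}$. Take $r,s$ with nonnegative real parts and $r^2+s^2=1$. It\^o's formula for $\exp(-t-rX_1/\sqrt{\lambda_1}-sX_2/\sqrt{\lambda_2})$ gives
\[
1+(\rho s-r)\,\tilde\sigma_1(s)-s\,\tilde\sigma_2(r)=0.
\]
In terms of $\chi(s)=1+\rho s\,\tilde\sigma_1(s)$, this yields
\begin{equation}\label{chi}
(r-\rho s)\,\chi(s)=r-\rho s^2\,\tilde\sigma_2(r).
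\end{equation}
For $s=iu$ with $u\in\R$ and $r=\sqrt{1+u^2}$, the right side is positive. So the argument of $\chi(iu)$ is
\[
\vartheta(u)=\arctan\frac{\rho u}{\sqrt{1+u^2}}.
\]
By the Schwarz formula for the half-plane $\Re s>0$, the function
\[
\chi_0(s)=\exp\left(\frac2\pi\int_0^\infty\frac{s^2\,\vartheta(u)}{u(u^2+s^2)}\diff u\right)
\]
has the same argument on the imaginary axis, and $\chi_0(0)=1$. With $\alpha\arctan u$ in place of $\vartheta(u)$, this formula gives $(1+s)^\alpha$. As $\vartheta(\infty)=\pi\alpha/2$, the difference $\vartheta(u)-\alpha\arctan u$ becomes a Lipschitz function on the circle when the half-plane is mapped onto the disk. So $\chi_0(s)/(1+s)^\alpha$ is continuous and has no zero on the closed half-plane, infinity included.

The ratio $\chi/\chi_0$ is real on the imaginary axis and is $O(|s|^{1-\alpha})$ at infinity. By reflection and Liouville's theorem it is constant. Hence $\chi=\chi_0$.

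\smallskip
\emph{Step 3: evaluation.} Equation~\eqref{chi} at $(r,s)=(0,1)$ gives $\E L_2(T)=\sqrt{\lambda_2}\,\chi_0(1)$. The substitution $t=\rho u/\sqrt{1+u^2}$ and \eqref{reduction} give $\kappa_2$.

For $s>0$, an integration by parts gives
\[
\log\chi_0(s)=\frac2\pi\int_0^\infty\log\frac{\sqrt{u^2+s^2}}{u}\diff\vartheta(u).
\]
Thus $\chi_0(s)\sim Ms^\alpha$ as $s\to\infty$, with $\log M=-\frac2\pi\int_0^\infty\log u\diff\vartheta(u)$. Put $\omega'=\frac\pi2-\omega$. The inverse of $\vartheta$ is given by
\[
u^2=\frac{\sin^2\vartheta\,\sin^2\omega}{\sin(\omega'-\vartheta)\sin(\omega'+\vartheta)},\qquad 0<\vartheta<\omega'.
\]
It follows that
\[
\log M=\frac2\pi\Bigl(\Lob(\omega')-\tfrac12\Lob(2\omega')\Bigr)-\alpha\log\sin\omega
=\frac2\pi\Lob(\omega)-\alpha\log\sin\omega.
\]
By It\^o's formula and \eqref{Phibc},
\[
\E\,\Phi_\eta(X(T))=\frac{\eta^\alpha}{\alpha}+\frac1{\sin\omega}\int w_\eta\diff\sigma_1.
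\]
We have $s^\gamma\tilde\sigma_1(s)\to M\tan\omega$ as $s\to\infty$. Letting $\eta\to0$ and using Lemma~\ref{tauber}, we obtain
\[
\E\,\Phi(X(T))=\frac{\pi M}{2\,\Gamma(\gamma)\cos\omega}.
\]
We insert this in \eqref{reduction} and \eqref{defH}, and use $\lambda_1=\lambda\cos^2\omega$ and $\lambda_2=\lambda\sin^2\omega$. This gives $\kappa_1$.
\end{proof}

\section{Numerical illustration}\label{numeric}

Consider two identical DCs, each with $C$ servers of rate $1$ and arrival rate $C$. Then $\gamma=1/2$, $\Lob(\pi/2)=0$ and $\Lob(\pi/4)=G/2$, where $G=0.91596\ldots$ is Catalan's constant. For $a=o(\sqrt C)$, Theorems~\ref{main} and \ref{closed} give
\[
B_1\sim\frac{2^{3/4}e^{G/\pi}}{\Gamma(1/4)}\,\frac{H(a)}{C^{3/4}}\approx0.621\,\frac{H(a)}{C^{3/4}},\qquad
B_2\sim e^{2G/\pi}\sqrt{\frac{2}{\pi C}},
\]
and $H(a)\sim H_*\sqrt a$ with $H_*\approx1.137$.

Let $E_C\sim\sqrt{2/(\pi C)}$ be the blocking probability of one such DC in isolation. For $a=0$, the table compares the limits with the exact solution of the balance equations of the two smallest systems.
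\[
\begin{array}{c|ccc|cc}
C&E_C&B_1&B_2&B_1/E_C^{3/2}&(B_1+B_2)/E_C\\ \hline
1&1/2&7/22&13/22&0.900&1.818\\
2&2/5&562/2497&6198/12485&0.890&1.804\\
\infty&&&&0.871&1.792
\end{array}
\]
In the limit, the last ratio would be $2$ for isolated DCs and $\sqrt2$ for a single DC with $2C$ servers. One-way forwarding thus removes about $10\%$ of the losses, whereas complete pooling removes about $29\%$.

We close with three consequences for dimensioning under \eqref{critical}. First, treating the DCs as independent is not accurate. For $a=0$, the product $\P(m_1=0)\P(m_2=0)$ is too small by a factor of order $\nu^{(1-\gamma)/2}$.

Second, a threshold $a=o(\sqrt\nu)$ gives DC 2 no protection at first order, since $\kappa_2$ does not depend on $a$. It nevertheless multiplies the blocking probability of DC 1 by $H(a)\asymp(a+1)^\gamma$.

Third, under the assumptions of Theorem~\ref{closed} and for $a=o(\sqrt\nu)$, the total loss rate is equivalent to $\lambda_2\kappa_2\sqrt\nu$. The identity $\int_{1/\rho}^{\rho}t^{-1}\arctan t\diff t=\frac\pi2\log\rho$ shows that $\lambda_2\kappa_2$ is symmetric in $(\lambda_1,\lambda_2)$. At first order, the total gain is then the same whether the smaller DC forwards to the larger one or the reverse.

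\end{document}
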